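\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Critical Noise Level for Plug-and-play Hyperspectral Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) anomaly detectors describe the background of a hyperspectral image through a denoiser trained on Gaussian noise. Their existing theory gives stationarity, but does not say whether the anomalies are found. We determine when a Gaussian denoiser is enough to find them. Suppose that the background spectra lie in a set of diameter one, and that a random fraction $\eps<1/2$ of the pixels have their spectra replaced by an adversary. Let the denoiser be the proximal operator of a $\rho$-weakly convex function, with noise level $\sigma$. The critical level is
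\[
\sigma=\rho\,\frac{\eps(1-\eps)}{(1-2\eps)\,I(\eps)},
\]
where $I$ is the Gaussian isoperimetric function. Above this level, a globally convergent PnP method recovers every background with an error bounded by a constant times the sum of its Gaussian denoising error and the sensor noise. No incoherence or restricted isometry condition is needed, and the number of denoiser calls does not depend on the number of pixels. Below this level, every algorithm with subexponentially many calls misclassifies a positive fraction of the pixels of some image, even though the denoiser restores that image exactly with overwhelming probability. For rare anomalies, unlimited access to the denoiser lowers the critical level by at most a factor $1+o(1)$.
\end{abstract}

\noindent{\bf Keywords}: Hyperspectral anomaly detection, plug-and-play, proximal denoiser, group sparsity, sharp threshold.

\noindent{\bf Mathematics Subject Classification}: 68U10, 62G35, 90C25, 68Q17.

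\section{Introduction}

Hyperspectral anomaly detection asks for the pixels whose spectra do not belong to the background of a scene. Nothing is known about the anomalous spectra, so a detector must rely on its description of the background. The RX detector \cite{RX} uses a Gaussian distribution. Representation-based methods use a low-rank matrix, and for these there are recovery theorems under incoherence conditions \cite{CLMW,XCS}. A spectral subspace, however, cannot expose an anomaly that lies inside it. Such a pixel stands out only from its spatial context.

Plug-and-play (PnP) methods supply that context through a Gaussian denoiser. Zhuang et al.\ \cite{Zhuang} combined a denoiser on eigenimages with a group sparsity penalty. Liu and Yu \cite{LY}, whose paper is our starting point, used the proximal denoiser of \cite{HLP} together with a learnable orthogonal basis, and proved that the accumulation points of their method are stationary. Recent work on non-Gaussian corruption treats the convergence of PnP under mixed noise \cite{Qin} and the robustness of diffusion posterior sampling to outliers \cite{Yang}. These results leave the premise of the approach open: \emph{does the ability to remove Gaussian noise from a background imply the ability to separate it from anomalies?}

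Related recovery theorems rest on other hypotheses. The guarantee for PnP in \cite{LAWK} assumes a restricted eigenvalue condition; see \cite{Wolf} for recent results on linear inverse problems. The sharp thresholds for denoiser-based compressed sensing \cite{MMB} and convex demixing \cite{MT} use a random matrix or a random rotation, which is absent here. The results on oblivious outliers in \cite{dOrsi} concern sparse and low-rank signals. The reductions in \cite{LBP} convert one specified noise distribution into another, whereas our anomalies have no distribution. To our knowledge, the question above has not been answered for a general denoiser.

In this paper, we answer it for all proximal denoisers. Let $z_\eps$ be the upper $\eps$-quantile of the standard normal law, and put
\begin{equation}\label{eq:crit}
I(\eps)=\frac{e^{-z_\eps^2/2}}{\sqrt{2\pi}},\qquad
\beta(\eps)=\frac{\eps(1-\eps)}{I(\eps)},\qquad
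\sigma_*(\eps)=\frac{\beta(\eps)}{1-2\eps}.
\end{equation}
For anomaly rate $\eps$, denoiser noise level $\sigma$ and weak convexity modulus $\rho$, we obtain the following results.
\begin{itemize}
\item If $\sigma>\rho\sigma_*(\eps)$, a convex PnP model recovers every background that the denoiser can denoise (Theorem~\ref{thm:upper}). The anomalous spectra may be chosen with full knowledge of the scene and the denoiser. The guarantee covers every bounded prior and any learned basis (Corollaries~\ref{cor:mmse} and \ref{cor:basis}).
\item If $\sigma<\rho\sigma_*(\eps)$, no algorithm with subexponentially many denoiser calls has this property (Theorem~\ref{thm:lower}). In particular, no nonconvex sparsity measure improves the threshold.
\item With complete knowledge of the denoiser and unlimited computation, the threshold improves by at most a bounded factor, which tends to one as $\eps\to0$ (Theorem~\ref{thm:it}).
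\item Under Gaussian sensor noise, with an accurate denoiser and $\sigma$ a constant factor larger, the background error exceeds the noise amplitude on only an $O(\eps^2\log(1/\eps))$ fraction of the pixels (Theorem~\ref{thm:noise}).
\end{itemize}

Section~\ref{sec:model} sets up the model, and section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:rec} proves the recovery guarantees and section~\ref{sec:lower} the lower bounds. Section~\ref{sec:con} concludes.

\section{Optimization Model for Hyperspectral Anomaly Detection}\label{sec:model}

\subsection{Notations}
An image with $n$ pixels and $d$ channels is unfolded into a matrix $Z\in\R^{n\times d}$ with rows $Z_i$. The channels may be bands or eigenimages. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|Z\|_{2,1}=\sum_i\|Z_i\|\le\sqrt n\|Z\|$. The matrix $G\in\R^{n\times d}$ has independent standard normal entries. A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex.

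We use three standard properties of $I$. It is concave with $I(0)=0$. It satisfies $I(\eps)=\E[g\mathbf 1_{\{g>z_\eps\}}]$ for a standard normal $g$. Finally, $I(\eps)\sim\eps\sqrt{2\log(1/\eps)}$ as $\eps\to0$.

\subsection{Formulation for anomaly detection}
We observe
\[
O=X+S+N,
\]
where $X$ is the background, $S$ contains the anomalies and $N$ is sensor noise.
\begin{itemize}
\item[(A1)] The background belongs to a deterministic family $\X\subset K^n$, where $K\subset\R^d$ is a known compact convex set of diameter at most one. There are independent Bernoulli$(\eps)$ variables $t_1,\dots,t_n$, with $0<\eps<1/2$, such that $S_i=0$ whenever $t_i=0$.
\end{itemize}
The matrices $S$ and $N$, and the choice of $X$ in $\X$, may depend arbitrarily on $(t_i)$ and on the denoiser. The algorithm does not know $\X$. The main case is a single image, $\X=\{X\}$, and larger families are needed only for learned bases. Since $S_i$ may also vanish when $t_i=1$, the number $\eps$ is just an upper bound on the anomaly rate.

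\subsection{Proximal denoiser prior}
\begin{itemize}
\item[(A2)] The denoiser is a deterministic Borel map $\D$ with
\[
\D(U)\in\arg\min_Z\ \phi(Z)+\tfrac12\|Z-U\|^2\quad\text{for all }U,
\]
where $\phi$ is proper, lower semicontinuous and $\rho$-weakly convex, and $0\le\rho\le1$. If $\rho=1$, the values of $\D$ lie within distance $\sqrt n$ of $K^n$.
\end{itemize}
For $\rho<1$, strong convexity makes $\D$ Lipschitz with constant $1/(1-\rho)$. The denoisers of \cite{HLP,LY} satisfy (A2) with $\rho<1/2$, also when applied channel by channel. For every prior on $K^n$, the posterior mean under Gaussian noise is the gradient of a convex function and takes values in $K^n$. It therefore satisfies (A2) with $\rho=1$ \cite{Gri,PP}.

Our only measure of how well the denoiser fits the scene is its root mean squared error at noise level $\sigma$:
\[
\omega=\omega(\X)=\Big(\frac1n\,\E\sup_{X\in\X}\|\D(X+\sigma G)-X\|^2\Big)^{1/2}.
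\]
For measurability, we take $\X$ finite when $\rho=1$. Rescaling a denoiser does not change $\rho$. Hence, if $K$ has diameter $\Delta$, all critical levels below are multiplied by $\Delta$.

\subsection{The convex model}
Let $Y_i$ be the projection of $O_i$ onto $K$. We estimate the background by minimizing
\begin{equation}\label{eq:F}
F(Z)=\phi(Z)+\frac\mu2\|Y-Z\|^2+\lambda\|Y-Z\|_{2,1},
\end{equation}
where $\lambda>0$, and either $\rho<\mu\le1$ or $\rho=\mu=1$. In \cite{LY}, the residual is split between a quadratic term and a group sparsity term. Here both terms act on the whole residual. The quadratic term makes $F$ convex, and the projection onto $K$ limits the influence of an anomaly on that term. Sums of $\ell_1$ and $\ell_2$ fidelities appear in \cite{HL}, and offsetting weak convexity by a quadratic fidelity is a familiar device, used for example in \cite{GNU}.

When $\sigma>\rho\sigma_*$, where $\sigma_*=\sigma_*(\eps)$, we choose
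\begin{equation}\label{eq:par}
\mu=\min\Big\{1,\frac12\Big(\rho+\frac\sigma{\sigma_*}\Big)\Big\},\qquad
\lambda=\frac12\Big(\frac{\sigma}{\beta(\eps)}-\mu\Big).
\end{equation}
Then
\begin{equation}\label{eq:kappa}
\kappa:=\lambda-\eps(\mu+2\lambda)=\frac12\Big(\frac\sigma{\sigma_*}-\mu\Big)>0,
\end{equation}
and in particular $\lambda>0$.

\section{Plug-and-play Primal--dual Method}\label{sec:alg}

We minimize \eqref{eq:F} by an averaged Arrow--Hurwicz iteration, whose analysis follows standard lines \cite{CP}. Let $\mathcal P=\{P:\|P_i\|\le\lambda\text{ for all }i\}$. Projection onto $\mathcal P$ is the identity minus group soft thresholding. Each iteration calls $\D$ once, and $\phi$ is never evaluated.

\begin{algorithm}[H]
\caption{PnP primal--dual method for model \eqref{eq:F}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose the number of iterations $J$. Set $Z^0=Y$, $P^0=0$ and $\alpha=J^{-1/2}$.
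\FOR{$k=0,\dots,J-1$}
\STATE $Z^{k+1}=\D\big(\mu Y+(1-\mu)Z^k+P^k\big)$;
\STATE $P^{k+1}=\operatorname{Proj}_{\mathcal P}\big(P^k+\alpha(Y-Z^{k+1})\big)$.
\ENDFOR
\STATE Return $\widehat X=J^{-1}\sum_{k=1}^JZ^k$ and the anomaly scores $\|O_i-\widehat X_i\|$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Assume (A2), and set
\[
M=\frac{(1-\rho)\|\D(Y)-Y\|/\sqrt n+\lambda}{\mu-\rho}\ \ \text{if }\rho<1,\qquad
M=\sup_U\frac{\|\D(U)-Y\|}{\sqrt n}\ \ \text{if }\rho=1.
\]
Then $\|\widehat X-Y\|\le M\sqrt n$ and $F(\widehat X)\le\inf F+n(\lambda^2+M^2)/\sqrt J$.
\end{proposition}

\begin{proof}
We first check that $\|Z^k-Y\|\le M\sqrt n$. This is immediate for $\rho=1$. For $\rho<1$, it follows by induction from the Lipschitz bound
\begin{equation}\label{eq:lip}
(1-\rho)\|Z^{k+1}-Y\|\le(1-\rho)\|\D(Y)-Y\|+(1-\mu)\|Z^k-Y\|+\lambda\sqrt n.
\end{equation}

The function $f=\phi+\frac\mu2\|Y-\cdot\|^2$ is convex, and $Z^{k+1}$ minimizes $f(Z)+\ip{P^k}{Y-Z}+\frac{1-\mu}2\|Z-Z^k\|^2$. Hence, for every $Z$,
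\[
f(Z^{k+1})+\ip{P^k}{Y-Z^{k+1}}\le F(Z)+\tfrac{1-\mu}2\big(\|Z-Z^k\|^2-\|Z-Z^{k+1}\|^2\big).
\]
Since projections are nonexpansive, every $P\in\mathcal P$ satisfies
\[
\ip{P-P^k}{Y-Z^{k+1}}\le\tfrac1{2\alpha}\big(\|P-P^k\|^2-\|P-P^{k+1}\|^2\big)+\tfrac\alpha2M^2n.
\]
Add these inequalities, average over $k$, use the convexity of $f$ and maximize over $P$. This gives
\[
F(\widehat X)\le F(Z)+\frac{1-\mu}{2J}\|Z-Y\|^2+\frac{n(\lambda^2+M^2)}{2\sqrt J}.
\]
If $\mu=1$, we are done. Otherwise $F$ is strongly convex, and its minimizer satisfies $Z^*=\D(\mu Y+(1-\mu)Z^*+P^*)$ for some $P^*\in\mathcal P$. The bound \eqref{eq:lip} applies to this equation and yields $\|Z^*-Y\|\le M\sqrt n$. Take $Z=Z^*$.
\end{proof}

\section{Recovery Analysis of the PnP Method}\label{sec:rec}

\subsection{Two comparison lemmas}
The first lemma replaces the random anomaly positions by Gaussian noise. It is a biased version of the contraction principle \cite{LT}. The case $\eps=1/2$ is Maurer's vector contraction inequality \cite{Mau}, and we follow the same coordinatewise scheme.

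\begin{lemma}\label{lem:con}
Let $A$ be a nonempty set, let $e:A\to\R^{n\times d}$ and $R:A\to\R$, and let $f_1,\dots,f_n:\R^d\to\R$ be $1$-Lipschitz. If the $t_i$ are independent Bernoulli$(\eps)$ variables, $0<\eps<1$, then
\[
\E\sup_{a\in A}\Big[\sum_i(t_i-\eps)f_i(e_i(a))+R(a)\Big]\le
\E\sup_{a\in A}\Big[\beta(\eps)\ip G{e(a)}+R(a)\Big].
\]
\end{lemma}

\begin{proof}
We replace one pixel at a time, conditioning on the others and absorbing their terms into $R$. It thus suffices to treat $n=1$. The left side is then the supremum over $a,b\in A$ of
\[
\eps R(a)+(1-\eps)R(b)+\eps(1-\eps)\big[f_1(e(a))-f_1(e(b))\big].
\]
Fix $a,b$ and a unit vector $u$ with $\ip u{e(a)-e(b)}=\|e(a)-e(b)\|$. On the right side, select $a$ when $\ip Gu>z_\eps$, and select $b$ otherwise. Since $\E[G\mathbf 1_{\{\ip Gu>z_\eps\}}]=I(\eps)u$, the right side is at least
\[
\eps R(a)+(1-\eps)R(b)+\beta(\eps)I(\eps)\|e(a)-e(b)\|.
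\]
As $\beta(\eps)I(\eps)=\eps(1-\eps)$, the Lipschitz property finishes the proof.
\end{proof}

The second lemma bounds the resulting Gaussian supremum by the error of the denoiser. For a background $X$, define
\begin{align*}
H_X(Z)&=\phi(Z)+\tfrac\mu2\|Z-X\|^2-\min\big(\phi+\tfrac\mu2\|\cdot-X\|^2\big)\ge0,\\
\ell(X,G)&=\sigma\ip G{\D(X+\sigma G)-X}+\theta\|\D(X+\sigma G)-X\|^2,
\end{align*}
where $\theta=\frac{(1-\mu)^2}{2(\mu-\rho)}$ if $\mu<1$, and $\theta=0$ if $\mu=1$. The minimum exists by strong convexity when $\rho<\mu$, and by (A2) when $\mu=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Lambda}
\Lambda:=\E\sup_{X\in\X}\ell(X,G)\le n\big(\sigma\sqrt d\,\omega+\theta\omega^2\big).
\end{equation}
With $W=Y-X$, we also define, for $v\in\R^d$,
\[
g_i(v)=\mu\ip{W_i}v+\lambda\big(\|W_i\|-\|W_i-v\|\big).
\]

\begin{lemma}\label{lem:den}
Assume (A2), and let $X\in\X$ and $\omega<\infty$.
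\begin{enumerate}
\item[(i)] For all $Z$ and $G$, we have $\sigma\ip G{Z-X}-H_X(Z)\le\ell(X,G)$.
\item[(ii)] If $\max_i\|W_i\|\le w$ and $F(\widehat X)\le\inf F+\eta n$, then
\[
H_X(\widehat X)\le\sum_ig_i(\widehat X_i-X_i)+\Lambda+(\mu w+\lambda)n\omega+\eta n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z'=\D(X+\sigma G)$, $e'=Z'-X$ and $e=Z-X$. The function $\phi+\frac12\|\cdot-X-\sigma G\|^2$ is $(1-\rho)$-strongly convex and is minimized at $Z'$. Therefore
\[
\phi(Z)+\tfrac12\|e\|^2-\sigma\ip Ge\ge\phi(Z')+\tfrac12\|e'\|^2-\sigma\ip G{e'}+\tfrac{1-\rho}2\|e-e'\|^2.
\]
Rearranging and completing the square, we obtain
\begin{equation}\label{eq:three}
\begin{split}
\sigma\ip Ge-H_X(Z)+H_X(Z')
&\le\sigma\ip G{e'}+(1-\mu)\ip{e'}{e-e'}-\tfrac{\mu-\rho}2\|e-e'\|^2\\
&\le\ell(X,G).
\end{split}
\end{equation}
Since $H_X(Z')\ge0$, this proves (i).

Now hold $X$, $Y$ and $\widehat X$ fixed. Choosing $Z$ with $H_X(Z)=0$ in \eqref{eq:three} and averaging over $G$ gives $\E H_X(Z')\le\Lambda$. Up to an additive constant, $F(Z)=H_X(Z)-\sum_ig_i(Z_i-X_i)$. Also, $|g_i(v)|\le(\mu w+\lambda)\|v\|$ and $\E\|e'\|_{2,1}\le n\omega$. Averaging $F(\widehat X)\le F(Z')+\eta n$ over $G$ proves (ii).
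\end{proof}

\subsection{Recovery above the critical level}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), with $\sigma>\rho\sigma_*(\eps)$ and $\omega\le1$. Let $\nu^2=\E\|N\|^2/n$, and run Algorithm~\ref{alg} with the parameters \eqref{eq:par}. There is a constant $C$, depending only on $\eps,\sigma,\rho$ and $d$, such that the following statements hold.
\begin{enumerate}
\item[(i)] The estimated background satisfies
\[
\frac1n\,\E\|\widehat X-X\|_{2,1}\le C\big(\omega+\nu+J^{-1/2}\big).
\]
\item[(ii)] Suppose that every nonzero row of $S$ has norm at least $a$, and flag pixel $i$ when $\|O_i-\widehat X_i\|\ge a/2$. The expected fraction of misclassified pixels is at most $C(\omega+\nu+J^{-1/2})/a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first bound $M$ in Proposition~\ref{prop:alg}. If $\rho=1$, then $M\le2$. If $\rho<1$, comparison with $\D(X+\sigma G)$ gives
\[
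\|\D(Y)-X\|\le\sqrt n\Big(\omega+\frac{1+\sigma\sqrt d}{1-\rho}\Big),
\]
so $M\le(3+\sigma\sqrt d+\lambda)/(\mu-\rho)$. Let $M$ now denote the relevant deterministic bound, and put $\eta=(\lambda^2+M^2)/\sqrt J$ and $e=\widehat X-X$. Then $\|e\|\le(M+1)\sqrt n$.

We always have $\|W_i\|\le1$, so $g_i(v)\le(\mu+\lambda)\|v\|$. If $t_i=0$, then $\|W_i\|\le\|N_i\|$, and hence $g_i(v)\le-\lambda\|v\|+(\|v\|+2\lambda)\|N_i\|$. By \eqref{eq:par} and \eqref{eq:kappa}, both cases are covered by
\[
g_i(v)\le-\kappa\|v\|+\frac\sigma{\beta(\eps)}(t_i-\eps)\|v\|+(\|v\|+2\lambda)\|N_i\|.
\]
Lemma~\ref{lem:den}(ii) with $w=1$ then gives
\[
\kappa\|e\|_{2,1}\le\Gamma+\Lambda+(\mu+\lambda)n\omega+(\|e\|+2\lambda\sqrt n)\|N\|+\eta n,
\]
where
\[
\Gamma=\sup_{X'\in\X,\ Z\in\operatorname{dom}\phi}\Big[\frac\sigma{\beta(\eps)}\sum_i(t_i-\eps)\|Z_i-X_i'\|-H_{X'}(Z)\Big].
\]
The variable $\Gamma$ depends only on $(t_i)$, and not on the choices of the adversary. Lemmas~\ref{lem:con} and \ref{lem:den}(i) show that
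\[
\E\Gamma\le\E\sup_{X',Z}\big[\sigma\ip G{Z-X'}-H_{X'}(Z)\big]\le\Lambda.
\]
Consequently,
\begin{equation}\label{eq:main}
\kappa\,\E\|e\|_{2,1}\le2\Lambda+(\mu+\lambda)n\omega+\E\big[(\|e\|+2\lambda\sqrt n)\|N\|\big]+\eta n.
\end{equation}
Together with \eqref{eq:Lambda}, this proves (i).

(ii) Since $O_i-\widehat X_i=S_i+N_i-e_i$, a mistake at pixel $i$ requires $\|N_i-e_i\|\ge a/2$. Apply Markov's inequality and (i), and enlarge $C$.
\end{proof}

For the posterior mean, the constant does not depend on the number of channels either.

\begin{corollary}\label{cor:mmse}
Let $X$ have any law on $K^n$ and be independent of $(t_i)$. Let $\D(U)=\E[X\mid X+\sigma G=U]$ and $\bar\omega^2=\E\|\D(X+\sigma G)-X\|^2/n$. If $\sigma>\sigma_*(\eps)$, then Algorithm~\ref{alg}, with the parameters \eqref{eq:par} for $\rho=1$, satisfies
\[
\frac1n\,\E\|\widehat X-X\|_{2,1}\le\frac{2\sigma_*}{\sigma-\sigma_*}
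\Big(2\bar\omega^2+(1+\lambda)\bar\omega+(1+2\lambda)\nu+\frac{1+\lambda^2}{\sqrt J}\Big).
\]
\end{corollary}

\begin{proof}
Here $\mu=1$, $\theta=0$, $M\le1$ and $\|e\|\le\sqrt n$. Apply \eqref{eq:main} conditionally on $X$, with $\X=\{X\}$, and average. With $U=X+\sigma G$, the orthogonality property of conditional expectation gives $\E\ell(X,G)=\E\ip{U-X}{\D(U)-X}=n\bar\omega^2$. Jensen's inequality gives $\E\,\omega(\{X\})\le\bar\omega$.
\end{proof}

For example, a discrete prior of entropy $\mathsf H$ has $n\bar\omega^2\le2\sigma^2\mathsf H$, by the I-MMSE identity \cite{GSV} and the monotonicity of the MMSE. Every prior with $\mathsf H=o(n)$ can therefore be separated from anomalies at every rate $\eps<1/2$.

\subsection{Learnable orthogonal basis}
In \cite{LY}, the denoiser acts on eigenimages whose basis is learned from the contaminated data. This dependence adds only a parametric term to the error.

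\begin{corollary}\label{cor:basis}
Let $O=L+S+N$, where $L\in\R^{n\times d}$ is deterministic, has rank at most $r$ and has rows of norm at most $1/2$, and where $S$ is as in (A1). Let $\D$ act on $\R^{n\times r}$ and satisfy (A2), with $\rho<1$ and $\sigma>\rho\sigma_*(\eps)$. Suppose that $\omega(\{LE\})\le\omega_0\le1/2$ for every fixed $E\in\R^{d\times r}$ with $E^\top E=I_r$. Let $\widehat E$ be any such basis computed from $O$, and let $\widehat Z$ be the output of Algorithm~\ref{alg} on $O\widehat E$, with $K$ the centered ball of radius $1/2$. Then, for large $n$,
\[
\frac1n\,\E\|\widehat Z-L\widehat E\|_{2,1}\le C(\eps,\sigma,\rho,r)\Big(\omega_0+\sqrt{\frac{\log n}n}+\nu+J^{-1/2}\Big).
\]
\end{corollary}

\begin{proof}
Take $\X=\{LE:E^\top E=I_r\}$. Write $L=L_0V^\top$ with $V^\top V=I_r$, so that $\|L_0\|\le\sqrt n/2$. The $r\times r$ matrices $V^\top E$ have operator norm at most one. Thus $\X$ has a $1$-net with at most $(3\sqrt n)^{r^2}$ points. The function $\|\D(X+\sigma G)-X\|$ is $\frac{2-\rho}{1-\rho}$-Lipschitz in $X$ and $\frac\sigma{1-\rho}$-Lipschitz in $G$. Gaussian concentration and a union bound over the net give $\omega(\X)\le\omega_0+C(\sigma,\rho)\,r\sqrt{(\log n)/n}$. Apply Theorem~\ref{thm:upper}, noting that $\|N\widehat E\|\le\|N\|$.
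\end{proof}

The full estimate $\widehat Z\widehat E^\top$ has, in addition, the approximation error $\|L-L\widehat E\widehat E^\top\|_{2,1}$ of the chosen basis.

\subsection{Gaussian sensor noise}
Theorem~\ref{thm:upper} treats $N$ as adversarial. Gaussian sensor noise is largely removed when the anomalies are rare. Some bias must remain, since it is already present when a single Gaussian mean is estimated under contamination \cite{Hub}.

\begin{theorem}\label{thm:noise}
There are absolute constants $\eps_0,C>0$ with the following property. Assume (A1) and (A2), with $\X=\{X\}$ and $\eps\le\eps_0$. Let the $N_i$ be independent $\mathcal N(0,s^2I_d)$ vectors, $s>0$, independent of $(t_i)$. Suppose that
\[
\sigma\ge\max\{10\nu,\,3\sigma_*(2\eps)\},\qquad\text{where now }\ \nu=s\big(\sqrt d+\sqrt{2\log(1/\eps)}\big).
\]
In \eqref{eq:F}, take $\mu=1$ and $\lambda=\sigma/10$, and let $Y_i$ be the projection of $O_i$ onto the closed $\nu$-neighborhood of $K$. If $F(\widehat X)\le\inf F+\eta n$, then $e=\widehat X-X$ satisfies
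\[
\frac1n\,\E\sum_i\frac{\|e_i\|^2}{\nu+\|e_i\|}\le
C\Big[\Big(\sqrt d+\frac1\sigma\Big)\omega+\frac\eta\sigma+\Big(1+\frac1\sigma\Big)^2\eps^2\nu\Big].
\]
\end{theorem}

\begin{proof}
By Gaussian concentration, $\mathbb P(\|N_i\|>\nu)\le\eps$. We can therefore construct independent Bernoulli$(2\eps)$ variables $t_i'$ that equal one whenever $t_i=1$ or $\|N_i\|>\nu$. Define
\[
\tilde g_i(v)=\ip{N_i}v\mathbf 1_{\{\|N_i\|\le\nu\}}+\lambda(\|N_i\|-\|N_i-v\|),\qquad
h(v)=\E\|N_1-v\|-\E\|N_1\|.
\]
The $\tilde g_i$ are independent and $(\nu+\lambda)$-Lipschitz. They vanish at zero and have mean $-\lambda h$. If $t_i'=0$, then $g_i=\tilde g_i$, and in all cases $\|W_i\|\le1+\nu$. Hence
\begin{equation}\label{eq:gtilde}
g_i(v)\le\tilde g_i(v)+b\,t_i'\|v\|,\qquad b=1+2\nu+2\lambda\le1+0.4\sigma.
\end{equation}

Consider the two centered processes
\[
A_1(Z)=\sum_i(\tilde g_i+\lambda h)(Z_i-X_i),\qquad
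A_2(Z)=b\sum_i(t_i'-2\eps)\|Z_i-X_i\|,
\]
and put $\sigma_1=\sqrt{2\pi}(\nu+\lambda)$ and $\sigma_2=b\beta(2\eps)$. We claim that
\begin{equation}\label{eq:split}
\E\sup_Z\Big[\frac\sigma{\sigma_j}A_j(Z)-H_X(Z)\Big]\le\Lambda,\qquad j=1,2.
\end{equation}
For $j=2$, this follows from Lemmas~\ref{lem:con} and \ref{lem:den}(i). For $j=1$, Jensen's inequality and symmetry allow us to replace $\tilde g_i+\lambda h$ by $\zeta_i(\tilde g_i-\tilde g_i')$, where the $\tilde g_i'$ are independent copies and the $\zeta_i$ are independent signs. The differences are $2(\nu+\lambda)$-Lipschitz. Conditionally on them, apply Lemma~\ref{lem:con} with parameter $1/2$, where $\beta(1/2)=\sqrt{2\pi}/4$, and then Lemma~\ref{lem:den}(i).

Choose $\eps_0$ so that $\beta(2\eps)\le0.4$ for $\eps\le\eps_0$. Since also $\beta(2\eps)\le\sigma/3$, we have $\sigma_1+\sigma_2\le(0.502+1/3+0.16)\sigma\le\sigma$. Add the bounds \eqref{eq:split} with weights $\sigma_j/\sigma$. As $H_X\ge0$ and $\Lambda\ge0$, we get $\E\sup(A_1+A_2-H_X)\le\Lambda$. Lemma~\ref{lem:den}(ii), \eqref{eq:gtilde} and \eqref{eq:Lambda} now give
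\begin{equation}\label{eq:noise}
\frac1n\,\E\sum_i\big[\lambda h(e_i)-2\eps b\|e_i\|\big]\le(2\sigma\sqrt d+1+\nu+\lambda)\omega+\eta.
\end{equation}

It remains to bound $h$ from below. The identity $\|x\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-u\|x\|^2})u^{-3/2}du$ implies
\[
h(v)=\frac1{2\sqrt\pi}\int_0^\infty(1+2us^2)^{-d/2}\Big(1-\exp\frac{-u\|v\|^2}{1+2us^2}\Big)u^{-3/2}\,du.
\]
For $u\le(\nu+\|v\|)^{-2}$, the first factor is at least $\exp(-1)$ and the second is at least $u\|v\|^2/6$. Thus $h(v)\ge Q(v)/30$, where $Q(v)=\|v\|^2/(\nu+\|v\|)$.

Let $a=60\eps b/\lambda\le600\eps(1/\sigma+0.4)$. Since $\eps/\sigma\le I(2\eps)/6$, we may decrease $\eps_0$ so that $a\le1/4$. Considering $\|v\|\ge\nu$ and $\|v\|<\nu$ separately gives $a\|v\|\le Q(v)/2+a^2\nu$. Each summand in \eqref{eq:noise} is therefore at least $\frac\lambda{30}\big(Q(e_i)/2-a^2\nu\big)$, and the theorem follows.
\end{proof}

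If $\omega$ and $\eta$ are negligible, Markov's inequality shows that $\|e_i\|>\nu$ on an expected fraction $O(\eps^2\log(1/\eps))$ of the pixels. Elsewhere, the anomaly scores are within $\nu$ of those computed from the true background.

\section{Optimality of the Critical Level}\label{sec:lower}

In this section, $d=1$, $K=[0,1]$ and $N=0$. The background is binary, and $O_i=1-X_i$ whenever $t_i=1$. All anomalies thus have full amplitude, and the trivial estimate $\widehat X=O$ has expected error $\eps$ per pixel. The examples extend to any $K$ of diameter one by placing them on a diameter.

\subsection{Algorithms that call the denoiser}
An algorithm knows $O,\eps,\sigma$ and $\rho$, and may evaluate $\D$ exactly at adaptively chosen points. It may be randomized, and its other computations are unrestricted. As in classical oracle lower bounds \cite{NY}, we construct an oracle whose answers can be simulated without the solution.

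\begin{theorem}\label{thm:lower}
Let $0<\rho\le1$ and $0<\sigma<\rho\sigma_*(\eps)$. There is $c>0$ such that the following holds for all large $n$. For every algorithm with at most $e^{cn}$ denoiser calls, there are $X\in\{0,1\}^n$ and a denoiser $\D$ satisfying (A2) such that
\[
\mathbb P\big(\D(X+\sigma G)\ne X\big)\le e^{-cn},\qquad\omega(\{X\})\le e^{-cn},
\]
and yet
\[
\frac1n\,\E\|\widehat X-X\|_{2,1}\ge\Big(1-\frac\sigma{\rho\sigma_*(\eps)}\Big)\eps-e^{-cn}.
\]
For algorithms that label pixels as anomalous or not, the same bound holds for the expected fraction of wrong labels.
\end{theorem}

\begin{proof}
Put $\xi=\sigma/(\rho\sigma_*)<1$ and $p=(1-\xi)\eps$. Draw the $X_i$ independently from Bernoulli$(p)$. The $O_i$ are then independent Bernoulli$(q)$ variables, where $q=\eps+p(1-2\eps)<1/2$. Given $O$, the $X_i$ are independent with means $m_{O_i}$, where
\[
m_0=\frac{p\eps}{1-q}<m_1=\frac{p(1-\eps)}q<\frac12.
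\]
We have $1-m_1=(1-p)\eps/q$ and $m_1-m_0=p(1-p)(1-2\eps)/(q(1-q))$. By \eqref{eq:crit},
\begin{equation}\label{eq:gap}
\gamma:=\rho p(1-m_1)-\sigma(m_1-m_0)I(q)
=\frac{\rho\eps p(1-p)}q\Big[1-\xi\frac{(1-\eps)I(q)}{(1-q)I(\eps)}\Big]>0.
\end{equation}
To check the sign, use $I(q)\le qI(\eps)/\eps$, which follows from concavity. It then suffices that $\xi q(1-\eps)<\eps(1-q)$. This is equivalent to
\[
\big(1+(1-\xi)(1-2\eps)\big)\big(1-(1-\xi)(1-\eps)\big)<1,
\]
which holds because $1-2\eps<1-\eps$.

\emph{Step 1: the denoiser.} Fix a small $\delta\in(0,1)$. Let $\mathcal M$ be the set of vectors in $\{m_0,m_1\}^n$ with at most $(q+\delta)n$ entries equal to $m_1$. Define
\[
\mathcal C_\circ=\operatorname{conv}\mathcal M+\{V:\|V\|\le\delta\sqrt n\},\qquad
\mathcal C_X=\operatorname{conv}(\mathcal C_\circ\cup\{X\}).
\]
The set $\mathcal C_\circ$ is deterministic, and its support function is
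\[
\psi(V)=\max_{m\in\mathcal M}\ip mV+\delta\sqrt n\|V\|.
\]
For a compact convex set $\mathcal C$, let $\phi$ equal $-\frac\rho2\|\cdot\|^2$ on $\mathcal C$ and $+\infty$ elsewhere. This function is $\rho$-weakly convex. A point $Z\in\mathcal C$ minimizes $\phi+\frac12\|\cdot-U\|^2$ if and only if
\begin{equation}\label{eq:opt}
Z\ \text{ maximizes }\ \ip{U-(1-\rho)Z}{\cdot\,}\ \text{ over }\mathcal C.
\end{equation}
Let $\D_\circ$ and $\D_X$ be the denoisers obtained from $\mathcal C_\circ$ and $\mathcal C_X$. They are unique if $\rho<1$. If $\rho=1$, let $\D_\circ(U)$ be the minimizer of least norm, and let $\D_X(U)$ equal $\D_\circ(U)$ if $\ip XU\le\psi(U)$ and $X$ otherwise. In both cases $\D_X$ satisfies (A2) and does not depend on $(t_i)$.

\emph{Step 2: Gaussian noise is removed.} Call $X$ typical if $|\sum_iX_i-pn|\le\delta n$. Fix a typical $X$ and put $V=\rho X+\sigma G$. By \eqref{eq:opt}, $\D_X(X+\sigma G)=X$ whenever $\ip XV>\psi(V)$. For $m\in\mathcal M$, we have $\ip mX\le m_1\sum_iX_i$ and, since $z_q>0$,
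\[
\ip mG\le m_0\sum_iG_i+(m_1-m_0)\Big[z_q(q+\delta)n+\sum_i(G_i-z_q)_+\Big].
\]
Note that $qz_q+\E(G_1-z_q)_+=I(q)$. Apply Gaussian concentration to $\sum_iG_i$, $\ip XG$, $\sum_i(G_i-z_q)_+$ and $\sqrt n\|G\|$, all of which are $\sqrt n$-Lipschitz. Outside an event of probability at most $4e^{-\delta^2n/2}$, we obtain
\[
\ip XV-\psi(V)\ge(\gamma-C\delta)n,
\]
where $C$ does not depend on $\delta$ or $n$. By \eqref{eq:gap}, the right side is positive for small $\delta$. Since $\|\D_X(U)-X\|\le2\sqrt n$ for every $U$, both denoising claims follow.

\emph{Step 3: the calls can be simulated.} Run the algorithm on $O$ with the oracle $\D_\circ$. Condition on $O$ and on the random seed. All its queries are then fixed. Except for exponentially unlikely $O$, the vector $m=(m_{O_i})_i$ belongs to $\mathcal M$.

For a query $U$, put $V=U-(1-\rho)\D_\circ(U)$. By \eqref{eq:opt}, $\ip V{\D_\circ(U)}=\psi(V)$. Hence $\D_X(U)=\D_\circ(U)$ as soon as $\ip XV\le\psi(V)$. If this fails, then $\ip{X-m}V>\delta\sqrt n\|V\|$. By Hoeffding's inequality, that event has conditional probability at most $e^{-2\delta^2n}$. For $c<\delta^2$, a union bound and induction over the queries show that the runs with $\D_X$ and $\D_\circ$ coincide, except with exponentially small probability.

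\emph{Step 4: the error.} We may assume that the output lies in $[0,1]^n$. The output of the simulated run depends only on $O$ and the seed. Its conditional expected error at pixel $i$ is therefore at least $\min\{m_{O_i},1-m_{O_i}\}=m_{O_i}$, whose mean is $p$. Atypical $X$ and disagreement of the two runs are exponentially unlikely. Averaging over $X$ and decreasing $c$, we find a typical $X$ on which the true run has expected error at least $p-e^{-cn}$ per pixel. Finally, given $O_i$, guessing $t_i$ is the same as guessing $X_i$. This proves the assertion about labels.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} identify the threshold. For $N=0$, a vanishing denoising error implies a vanishing recovery error with subexponentially many calls if $\sigma>\rho\sigma_*(\eps)$, and it does not if $\sigma<\rho\sigma_*(\eps)$. As $\sigma/\rho\to0$, the lower bound tends to the error $\eps$ of the trivial estimate. Accuracy at a small sensor noise level alone thus guarantees almost nothing when $\rho>0$.

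\subsection{Algorithms with unlimited access}
Let
\[
k_\eps=(1-2\eps)\log\frac{1-\eps}\eps,\qquad\sigma_0(\eps)=(2k_\eps)^{-1/2}.
\]

\begin{theorem}\label{thm:it}
Let $0<\rho\le1$ and $0<\sigma<\rho\sigma_0(\eps)$. There are $c>0$, sets $\mathcal B_n\subset\{0,1\}^n$ and denoisers satisfying (A2), with $\max_{X\in\mathcal B_n}\omega(\{X\})\to0$, such that for large $n$ every estimator satisfies
\[
\max_{X\in\mathcal B_n}\frac1n\,\E\|\widehat X-X\|_{2,1}\ge c.
\]
This holds even if the estimator knows $\mathcal B_n$ and the denoiser.
\end{theorem}

\begin{proof}
We compare two channels by their capacity per unit cost \cite{Ver}. Put $s=\sigma/\rho$, so that $k_\eps<1/(2s^2)$. Let $j(p)$ be the mutual information between a Bernoulli$(p)$ variable and its sum with $\mathcal N(0,s^2)$ noise. It equals $p/(2s^2)$ minus the relative entropy of the output law with respect to $\mathcal N(0,s^2)$. The latter is at most the $\chi^2$-divergence $p^2(e^{1/s^2}-1)$. Hence there are $p>0$ and $R$ with $pk_\eps<R<j(p)$.

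By the channel coding theorem with an input constraint \cite[Chapter~7]{Gal}, every rate below $j(p)$ is achievable on this Gaussian channel by binary codewords with at most $pn$ ones. Nearest-point decoding minimizes the average error probability. After discarding the worse half of a code of slightly larger rate, we obtain sets $\mathcal B_n$ of at least $e^{Rn}$ such words with the following property. Uniformly over $X\in\mathcal B_n$, with probability tending to one, $X$ is the unique point of $\mathcal B_n$ nearest to $X+sG$.

Let $\phi(Z)=\frac\rho2\sum_iZ_i(1-Z_i)$ on $\operatorname{conv}\mathcal B_n$, and $\phi=+\infty$ elsewhere. Any Borel selection $\D$ of its proximal operator satisfies (A2). For $X,X'\in\mathcal B_n$, the derivative at $X$ of the convex function $\phi+\frac12\|\cdot-X-\sigma G\|^2$ in the direction $X'-X$ is
\[
\tfrac\rho2\|X'-X\|^2-\sigma\ip G{X'-X}.
\]
This is positive exactly when $X+sG$ is closer to $X$ than to $X'$. Hence $\D(X+\sigma G)=X$ with probability tending to one. As $\D$ takes values in $[0,1]^n$, we get $\omega(\{X\})\to0$ uniformly.

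Now let $X$ be uniform on $\mathcal B_n$. The relative entropy of Bernoulli$(1-\eps)$ with respect to Bernoulli$(\eps)$ is $k_\eps$. Comparing the law of $O$ given $X$ with its law for the zero image bounds the mutual information of $X$ and $O$ by $npk_\eps$. So $\mathsf H(X\mid O)\ge n(R-pk_\eps)$. Round $\widehat X$ to a binary vector, and let $\pi$ be its expected fraction of wrong entries. Coordinatewise use of Fano's inequality gives $\mathsf H(X\mid O)\le nh_2(\pi)$, where $h_2$ is the binary entropy. Thus $\pi$ is bounded away from zero, while $\pi\le2\E\|\widehat X-X\|_{2,1}/n$.
\end{proof}

Both $\sigma_*(\eps)$ and $\sigma_0(\eps)$ are asymptotic to $(2\log(1/\eps))^{-1/2}$ as $\eps\to0$. Their ratio tends to $\sqrt{\pi/2}$ as $\eps\to1/2$, so it is bounded on $(0,1/2)$. Table~\ref{tab} lists some values.

\begin{table}[H]
\centering
\caption{The critical level and the lower bound for unlimited access, for $\rho=1$.}\label{tab}
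\begin{tabular}{c|cccc}\hline
$\eps$&$0.001$&$0.01$&$0.1$&$0.25$\\\hline
$\sigma_*(\eps)$&$0.30$&$0.38$&$0.64$&$1.18$\\
$\sigma_0(\eps)$&$0.27$&$0.33$&$0.53$&$0.95$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

A proximal denoiser that removes Gaussian noise from a background also suffices to separate it from randomly located anomalies, provided that its noise level exceeds $\rho\sigma_*(\eps)$. A convex group-sparse model attains this level, and no method with subexponentially many calls improves on it. The level is set by the anomaly rate, the dynamic range and the weak convexity of the prior, and it can be far above the sensor noise.

These are worst-case statements. The upper bound is informative when the denoising error is small compared with $\eps$, and particular scenes may be easier than the lower bounds suggest. We leave open the boundary case $\sigma=\rho\sigma_*(\eps)$ and the exact threshold for unlimited access at fixed $\eps$, which lies between $\rho\sigma_0(\eps)$ and $\rho\sigma_*(\eps)$.

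\end{document}
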